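# When Can a Description Replace a Thousand Demonstrations?

Claude

*Autonomous unpublished manuscript*

## A Loss-Free Sample Size for Isotropic Descriptions in High-Dimensional In-Context Regression

**Abstract.** The effective sample size (ESS) of a task description counts the demonstrations that would lower squared error by the same amount. It does not say whether the description can stand in for those demonstrations in any other use. We settle this question for high-dimensional Gaussian linear regression at a fixed signal-to-noise ratio, and for every description whose law is rotation invariant, Gaussian or not, reliable or not. A prompt *replaces* $N$ demonstrations if it meets every goal that they meet with high probability. Up to an arbitrarily small multiple of the dimension in the demonstration counts, this happens exactly when, for every $j$, the $j$ smallest eigenvalues of its posterior covariance sum to no more than they do for the $N$ demonstrations. The proof converts the prompt into synthetic demonstrations that escape every test with vanishing false-alarm rate, even a test that knows the task. For reliable Gaussian descriptions, the squared-error ESS turns out to be, to leading order, the number of demonstrations needed to replace the description. The number that the description can replace is strictly smaller. We give it in closed form when the prompt has no demonstrations or at least as many as the dimension.

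## 1 Introduction

Descriptions and demonstrations are routinely exchanged for one another in in-context learning (ICL). Language models write their own demonstrations from an instruction (Kim et al., 2022), and long lists of demonstrations are condensed into instructions (Honda et al., 2025; Rotman et al., 2026). Both practices assume that one kind of information can do the work of the other.

Nguyen, Jiang, and Kong (2026) put a number on this exchange. They treat a description as a prior with a specificity and a reliability, and define its predictive ESS by matching squared errors. In $d$-dimensional linear regression with a vague baseline, a reliable Gaussian description of precision $c$ then has ESS about $c+d+1$ when no demonstrations are given. This number concerns one loss and one family of descriptions. We therefore ask: how many demonstrations can a general description replace, whatever they are used for? And can those demonstrations actually be produced from it?

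These questions belong to the comparison of experiments (Blackwell, 1953; Le Cam, 1964). General answers are rare there, because a comparison must hold in every decision problem. We find that, in high dimension and under rotation invariance, one family of problems decides all the others. In these problems the learner chooses a subspace of prescribed dimension and is scored by its squared error on that subspace. The predictive ESS corresponds to choosing the whole space.

Our contributions, all for $d\to\infty$ at a fixed signal-to-noise ratio, are as follows:

- **We determine what any isotropic description can replace.** The criterion is a majorization of posterior covariance spectra. The probability that it holds is the probability with which the replacement works, up to $\delta d$ demonstrations for any $\delta>0$ (Theorem 1).
- **We bound how far squared error can mislead.** An isotropic prompt whose posterior error matches that of $N$ demonstrations can replace $N-2\sqrt{dN}$ of them, with the same slack (Corollary 2).
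- **We find both exchange rates for a reliable Gaussian description.** Its predictive ESS is the largest value that it has under any bounded Lipschitz loss, and we also determine the smallest (Theorem 3, Corollary 4).
- **We show that rewriting demonstrations can beat appending to them.** A Gaussian description with $n\ge d$ demonstrations can yield a number of extra demonstrations proportional to $d$ even when appending yields none at that scale (Proposition 5).

## 2 Problem Setup

**Tasks and demonstrations.** We use the model of Nguyen et al. (2026). The task is $w\sim Q_0=\mathcal N(0,c_0^{-1}I_d)$. The demonstrations $D_n=\{(x_i,y_i)\}_{i\le n}$ have independent inputs $x_i\sim\mathcal N(0,I_d)$ and outputs $y_i=w^\top x_i+\epsilon_i$, with independent standard normal noise. Write $W_n=\sum_{i\le n}x_ix_i^\top$.

All limits take $d\to\infty$ with $c_0=\gamma_0d$ for a fixed $\gamma_0>0$, so the signal-to-noise ratio $\rho=\mathbb E\|w\|^2=1/\gamma_0$ is fixed. Descriptions, learners, and counts may depend on $d$. "With high probability" means with probability tending to one.

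**Descriptions.** A description is a random prior $Q$ that averages to $Q_0$ and from which the task is drawn. Inputs and noise are independent of $(Q,w)$. Every message about the task defines a description, namely the conditional law of $w$ given the message.

We call $Q$ *isotropic* if rotating it by any fixed orthogonal matrix leaves its law unchanged. The reliable and unreliable complete descriptions of Nguyen et al. are isotropic. So are a partial description on a uniformly random subspace and a set of sign labels on independent Gaussian inputs. Any way of describing tasks becomes isotropic, with the same predictive ESS, if it is applied to $Ow$ for a uniformly random rotation $O$ that is included in the message.

**Gaussian prompts.** The reliable Gaussian description of precision $c\ge c_0$ is $\mathcal N(m,c^{-1}I_d)$, where $m\sim\mathcal N(0,(c_0^{-1}-c^{-1})I_d)$. For fixed $\gamma\ge\gamma_0$ and $\beta\ge0$, the *Gaussian prompt* $T(\gamma,\beta)$ consists of this description with $c=\gamma d$ and of $\lfloor\beta d\rfloor$ demonstrations. Thus $T(\gamma_0,\beta)$ contains demonstrations alone.

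**Definition 1 (Replacement).** A *goal* is a sequence, indexed by $d$, of measurable sets of pairs (task, action), with arbitrary action spaces. A learner *succeeds* if the task and its action form a pair in the set. A prompt *meets* the goal if some randomized learner that reads it succeeds with high probability. A prompt $S$ *replaces* a prompt $T$ if $S$ meets every goal that $T$ meets.

Let $\mu_k$ and $\Sigma_k$ be the posterior mean and covariance of $w$ given $S_k=(Q,D_k)$. Let $L_k(j/d)$ be the sum of the $j$ smallest eigenvalues of $\Sigma_k$, interpolated linearly to a convex function on $[0,1]$ with $L_k(0)=0$. By Ky Fan's principle, $L_k(j/d)$ is the least posterior squared error on a $j$-dimensional subspace of the learner's choice. The usual prediction error is $\mathbb EL_k(1)$.

**Definition 2 (Error profile).** Let $h=\lceil d^{3/4}\rceil$, and let $\nu$ be independent and uniform on $\{n+h,\dots,n+2h-1\}$. The *error profile* of $(Q,D_n)$ is the random function $L=L_\nu$.

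The $o(d)$ added demonstrations settle what the prompt does not know about its own accuracy, such as whether the description is relevant. For $T(\gamma,\beta)$, the profile converges in probability to

$$\ell_{\gamma,\beta}(u)=\int_0^u\frac{dv}{\gamma+\lambda_\beta(v)},$$

where $\lambda_\beta$ is the nonincreasing quantile function of the limiting spectrum of $W_{\lfloor\beta d\rfloor}/d$ (Appendix A.1). Inequalities between profiles are required to hold on all of $[0,1]$.

## 3 The Value of an Isotropic Description

**Theorem 1 (Replacement criterion).** *Fix a Gaussian prompt $T$ with limiting profile $\ell$, and fix $\delta,\eta\in(0,1)$. Let $L$ be the error profile of $(Q,D_n)$, for any description $Q$ and any count $n$.*

*(i) If $Q$ is isotropic, there is a randomized converter that reads $(Q,D_{n+\lfloor\delta d\rfloor})$ and either abstains or outputs a synthetic prompt $\widetilde T$. The event $E$ that it gives an output satisfies*

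$$\mathbb P(E)\ge\mathbb P\big(L\le(1-\eta)\ell\big)-o(1),$$

*and for all measurable sets $A_d$,*

$$\mathbb P\big((w,T)\in A_d\big)\to0\quad\Longrightarrow\quad\mathbb P\big(E,\ (w,\widetilde T)\in A_d\big)\to0.\tag{1}$$

*In particular, on every goal that $T$ meets, a learner reading $(Q,D_{n+\lfloor\delta d\rfloor})$ can succeed with probability at least $\mathbb P(L\le(1-\eta)\ell)-o(1)$.*

*(ii) There is a goal, depending only on $T$ and $\eta$, that $T$ meets and on which every learner reading $(Q,D_n)$ succeeds with probability at most $\mathbb P(L\le(1+\eta)\ell)+o(1)$.*

Property (1) is Le Cam's contiguity. Any high-probability guarantee for a learner on genuine prompts also holds when the same learner is run on the converter's output. The converter uses the description only through one posterior mean and covariance, however far the posterior is from Gaussian.

The proof rests on the fact that the converter need not reveal which directions the original prompt knew well. It can therefore pool good and bad directions into a few large subspaces and average their errors. The majorization inequality says exactly which averages are possible. Rotation invariance then reduces the joint law of task and output to finitely many inner products. A held-out batch of demonstrations measures these to within $O(d^{-1/2})$, which is the scale on which they fluctuate for genuine prompts.

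Taking $T$ to consist of demonstrations gives a loss-free sample size,

$$N_{\rm all}=d\cdot\sup\{\beta\ge0:L\le\ell_{\gamma_0,\beta}\},\qquad\sup\emptyset=0.$$

When $0<L(1)\le\rho$, define its squared-error counterpart $N_{\rm sq}$ by $\ell_{\gamma_0,N_{\rm sq}/d}(1)=L(1)$.

**Corollary 2 (Loss-free sample size).** *Let $Q$ be isotropic, and fix $0<\delta<\min\{\beta,1\}$.*

*(i) On every goal met by $\lfloor\beta d\rfloor$ demonstrations, a learner reading $(Q,D_{n+\lfloor\delta d\rfloor})$ can succeed with probability at least $\mathbb P(N_{\rm all}>(\beta+\delta)d)-o(1)$. On some such goal, no learner reading $(Q,D_n)$ succeeds with probability above $\mathbb P(N_{\rm all}\ge(\beta-\delta)d)+o(1)$.*

*(ii) Whenever $N_{\rm sq}$ is defined,*

$$N_{\rm sq}-2\sqrt{dN_{\rm sq}}\le N_{\rm all}\le N_{\rm sq}.$$

**Specificity and reliability become one distribution.** The values of $N_{\rm all}$ say how many demonstrations the prompt can replace, and their probabilities say how often. For the unreliable Gaussian description, the success probability over the whole range that the description adds is its reliability $p$ (Section 4).

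**Isotropy cannot be dropped.** Take $\gamma_0=1$, $n=0$, and a description that lists the signs of the coordinates of $w$. Then $N_{\rm all}>d/10$ with high probability. Yet for small $\delta$, this description with $\delta d$ demonstrations does not replace $d/20$ demonstrations (Appendix A.3). A goal can target the part of the task that a fixed description always omits.

## 4 The Two Exchange Rates of a Gaussian Description

Now let $S=T(\gamma,\alpha)$, with $\alpha\ge0$ and $\Delta=\gamma-\gamma_0>0$. This is a reliable description that adds precision $c-c_0=\Delta d$, together with $n=\lfloor\alpha d\rfloor$ demonstrations. Let $R=\ell_{\gamma,\alpha}(1)$ be its limiting prediction error, and put

$$\beta_-=\sup\{\beta:\ell_{\gamma,\alpha}\le\ell_{\gamma_0,\beta}\},\qquad\beta_+=\alpha+\Delta(1+R).$$

**Theorem 3 (Reliable Gaussian descriptions).**

*(i) $S$ replaces $\lfloor\beta d\rfloor$ demonstrations if $\beta<\beta_-$, and does not if $\beta>\beta_-$. Moreover,*

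$$\beta_-=\begin{cases}(\sqrt\Delta-1)_+^2,&\alpha=0,\\[2pt] \Big(\sqrt{\Delta+(1+\sqrt\alpha)^2}-1\Big)^2,&\alpha\ge1.\end{cases}$$

*(ii) $\lfloor\beta d\rfloor$ demonstrations replace $S$ if $\beta>\beta_+$, and do not if $\beta<\beta_+$.*

*(iii) The predictive ESS satisfies $\mathrm{ESS}_n/d\to\beta_+-\alpha$, and $\beta_-<\alpha+\Delta<\beta_+$.*

*In both negative statements, one prompt meets a goal on which the other's success probability tends to zero.*

The same thresholds govern expected loss. Call a sequence of losses *regular* if each has a countable action set, takes values in $[0,1]$, and is $1$-Lipschitz in $w$.

**Corollary 4 (Expected loss).** *For every regular sequence of losses, the Bayes risk of $S$ is at most that of $\lfloor\beta d\rfloor$ demonstrations plus $o(1)$ if $\beta<\beta_-$. It is at least that risk minus $o(1)$ if $\beta>\beta_+$. Neither threshold can be improved.*

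**Squared error is the most generous measure.** No regular loss values a reliable Gaussian description above its predictive ESS. Other losses value it less, because random inputs determine some directions unusually well and a description of uniform precision must match those too. As $\alpha\to\infty$, both $\beta_--\alpha$ and $\beta_+-\alpha$ tend to $\Delta$. The large-sample value $c-c_0$ found by Nguyen et al. thus becomes independent of the loss.

**Reliability is the probability of replacement.** Suppose the description is relevant only with probability $p$ and is otherwise independent of the task. Conditional on relevance, the prompt is $S$. Otherwise it amounts to $T(\gamma_0,\alpha)$. By Theorem 3 and Lemma 10, it replaces $\lfloor\beta d\rfloor$ demonstrations with success probability exactly $p$, on the hardest goals, for every $\beta\in(\alpha,\beta_-)$.

In the cases with a closed form, contiguity can be strengthened. Define a converter's *error* as the total variation distance between the laws of (task, output) and (task, genuine demonstrations).

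**Proposition 5 (Rewriting and appending).** *Consider converters from $S$ to $\lfloor\beta d\rfloor$ demonstrations, where $\beta>\alpha$.*

*(i) If $\alpha=0$ or $\alpha\ge1$, the least error tends to $0$ for $\beta<\beta_-$ and to $1$ for $\beta>\beta_-$.*

*(ii) For any $\alpha\ge0$, suppose that the output must begin with the $n$ given demonstrations. Then the least error tends to $0$ for $\beta-\alpha<(\sqrt\Delta-1)_+^2$ and to $1$ for $\beta-\alpha>(\sqrt\Delta-1)_+^2$.*

For example, let $c_0=d$, $c=2d$, and $n=d$. The predictive ESS is about $1.37d$. Rewriting the prompt produces about $0.53d$ extra demonstrations, whereas appending produces $o(d)$.

## 5 Related Work

**Descriptions and prior sample size.** Our model and starting point come from Nguyen et al. (2026). Their ESS follows definitions that match one chosen summary of information or loss (Morita et al., 2008; Reimherr et al., 2021). Tong et al. (2026) analyze how instructions and demonstrations identify a task. Exact high-dimensional learning curves are known for product priors (Barbier et al., 2019) and for some structured priors (Xu et al., 2025). Those results evaluate particular losses, whereas ours compare prompts across all goals.

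**Comparison of experiments.** The link between doing better in every problem and being able to simulate is due to Blackwell (1953) and Le Cam (1964). For Gaussian linear models with fixed designs, the criterion is the positive semidefinite order of the information matrices (Hansen and Torgersen, 1974). Lemma 9 adapts the classical construction behind that result. Theorem 1 allows non-Gaussian sources and arrives at the weaker order of majorization (Marshall et al., 2011). In sample amplification, which has no description, $n$ Gaussian samples can be enlarged by order $n/\sqrt d$ (Axelrod et al., 2020, 2024). That gain is $o(d)$ when $n$ is proportional to $d$.

**Techniques.** Kipnis and Reeves (2021) use random rotations to couple quantization error with Gaussian noise, which is the closest precedent for our use of isotropy. The estimator in Lemma 7 is of the kind used by Dicker (2014) and Kong and Valiant (2018). Averaging over a random number of extra observations follows the pinning argument of Montanari (2008). The resolvent calculation in Lemma 11 is the standard one of Silverstein and Bai (1995).

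## 6 Discussion

We asked how many demonstrations a description can replace and whether they can be produced. For isotropic descriptions in high-dimensional regression, the posterior covariance spectrum answers the first question, and an explicit converter answers the second. For a reliable Gaussian description, the predictive ESS is the exact cost of obtaining the description from demonstrations. Converting back returns strictly fewer.

**Limitations and future work.** The results are asymptotic, and they use Gaussian inputs and an isotropic Gaussian baseline. Theorem 1 spends $\delta d$ demonstrations and gives contiguity. We prove convergence in total variation only in the cases of Proposition 5. The prompt being replaced must be Gaussian, and producing demonstrations for nonlinear tasks remains open.

## Impact Statement

This work is theoretical. Its guarantees for synthetic demonstrations rely on a correctly specified model and do not certify data generated by language models.

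## Appendix A: Proofs

Constants $C$ and implied constants may depend on the fixed parameters, but not on $d$. The letter $\Pi$ denotes an orthogonal projection.

### A.1 Preliminaries

We use two standard facts (Marchenko and Pastur, 1967; Geman, 1980; Silverstein, 1985).

**(MP1)** If $N/d\to\beta>0$, the spectrum of $W_N/d$ converges in probability to the law with an atom of mass $(1-\beta)_+$ at zero and density

$$\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\quad\text{on }[x_-,x_+],\qquad x_\pm=(1\pm\sqrt\beta)^2.$$

The largest eigenvalue converges to $x_+$. If $\beta\ge1$, the smallest converges to $x_-$. Thus $\lambda_\beta$ is continuous at $0$, with $\lambda_\beta(0)=x_+$. We set $\lambda_0\equiv0$.

**(MP2)** The error $R=\ell_{\gamma,\beta}(1)$ is the unique positive solution of $1/R=\gamma+\beta/(1+R)$.

**Lemma 6 (Limiting profiles).** *Let $\ell=\ell_{\gamma,\beta}$ and $s=1/(\gamma+\lambda_\beta)$.*

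*(a) If $\beta'>\beta$, then $\ell_{\gamma,\beta'}\le(1-\eta)\ell$ for some $\eta>0$.*

*(b) Given $\eta>0$, for all large $J$ the linear interpolant of $\ell$ on the grid $\{j/J\}$ is at most $(1+\eta)\ell$, and*

$$\frac1J\sum_{i\le j}s\Big(\frac{(i-2)_+}J\Big)\ge(1-\eta)\,\ell(j/J)\qquad(1\le j\le J).$$

*Proof.* (a) Adding demonstrations raises every eigenvalue, so $\lambda_{\beta'}\ge\lambda_\beta$, with strict inequality near $0$. The ratio $\ell_{\gamma,\beta'}/\ell$ therefore extends continuously to $[0,1]$ and is below one everywhere.

(b) Since $s$ is nondecreasing, each of the two approximations differs from $\ell(u)$ by at most

$$\min\{u,2/J\}\,\big(s(\min\{u+1/J,1\})-s(0)\big).$$

Divide by $\ell(u)\ge us(0)$. The quotient tends to zero uniformly: use continuity of $s$ at $0$ for $u\le J^{-1/2}$, and boundedness of $s$ otherwise. ∎

**Lemma 7 (Measuring an error).** *Fix $w$, a vector $a$, and $\Pi$, and put $\xi=w-a$. From $k\ge2$ fresh demonstrations, one can estimate $\|\Pi\xi\|^2$ with mean squared error at most $16(1+\|\xi\|^2)^2(1/k+d/k^2)$. One can estimate $\Pi\xi$ with mean squared error at most $2(1+\|\xi\|^2)\operatorname{rank}(\Pi)/k$.*

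*Proof.* The vectors $v_i=x_i(y_i-a^\top x_i)$ are independent, with mean $\xi$ and covariance

$$\Gamma=(1+\|\xi\|^2)I+\xi\xi^\top\preceq2(1+\|\xi\|^2)I.$$

Averaging $\Pi v_i$ proves the second claim. For the first, the average of $v_i^\top\Pi v_j$ over $i\ne j$ is unbiased and has variance

$$\frac{4\,\xi^\top\Pi\Gamma\Pi\xi}{k}+\frac{2\operatorname{tr}\big((\Pi\Gamma)^2\big)}{k(k-1)}.\qquad∎$$

Put $q=\lceil d^{2/3}\rceil$, so that $q\le h$.

**Lemma 8 (Realized errors).**

*(a) Suppose that $a$ and a rank-$r$ projection $\Pi$ are computed from $S_{k-q}$ and independent randomness, and that $\mathbb E\|a\|^4=O(1)$. Then, uniformly in $k$ and $r$,*

$$\mathbb E\big(L_k(r/d)-\|\Pi(w-a)\|^2\big)_+=O(d^{-1/6}).$$

*(b) If $\Pi$ projects on eigenvectors for the $r$ smallest eigenvalues of $\Sigma_{\nu-q}$, then*

$$\mathbb E\big|\,\|\Pi(w-\mu_{\nu-q})\|^2-L(r/d)\big|\to0.$$

*Proof.* (a) Let $e=\|\Pi(w-a)\|^2$, and let $\bar e$ be its conditional mean given $S_k$ and the independent randomness. Apply Lemma 7 to the last $q$ demonstrations. The conditional mean is the best estimator, so $\mathbb E(e-\bar e)^2=O(d^{-1/3})$. By Ky Fan's principle, $\bar e\ge\operatorname{tr}(\Pi\Sigma_k)\ge L_k(r/d)$.

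(b) Call the difference $X$. Jensen's inequality bounds the fourth moment of every $\mu_k$, so part (a) gives $\mathbb E(-X)_+\to0$. Also,

$$\mathbb EX=\frac1h\sum_{k=n+h}^{n+2h-1}\big(\mathbb EL_{k-q}(r/d)-\mathbb EL_k(r/d)\big)\le\frac{q\rho}h\to0,$$

because the sum telescopes and $0\le\mathbb EL_k\le\rho$. Finally, $\mathbb E|X|=\mathbb EX+2\,\mathbb E(-X)_+$. ∎

**Lemma 9 (Producing a Gaussian prompt).** *Suppose that we observe a uniformly random orthogonal matrix $B$ and positive numbers $\pi_1,\dots,\pi_d$, jointly independent of $w$. Suppose that we also observe $Y$, whose conditional law is $\mathcal N(w,\Gamma)$ with $\Gamma=B\operatorname{diag}(\pi_i^{-1})B^\top$. Let $\Lambda_1\ge\dots\ge\Lambda_d$ be the eigenvalues of an independent copy of $W_N$. Then we can produce $N$ demonstrations and a reliable Gaussian description of precision $c'\ge c_0$, with total variation error, jointly with $w$, at most*

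$$\mathbb P(\Lambda_i+c'-c_0>\pi_i\text{ for some }i).$$

*Proof.* Given $w$, the rescaled description mean $c'm/\sqrt{c'-c_0}$ has law $\mathcal N(\sqrt{c'-c_0}\,w,I)$. So the required prompt consists of a Gaussian input matrix $X$ and a draw from $\mathcal N(Aw,I)$, where $A$ stacks $X$ on $\sqrt{c'-c_0}\,I$. The second block is omitted when $c'=c_0$.

Draw an independent $N\times d$ Gaussian matrix $X_0$, write $X_0^\top X_0=B_0\operatorname{diag}(\Lambda_i)B_0^\top$, and set $X=X_0B_0B^\top$. Given $(X_0,w)$, the matrix $B_0B^\top$ is uniform. Hence $X$ is Gaussian and independent of $w$.

We have $A^\top A=B\operatorname{diag}(\Lambda_i+c'-c_0)B^\top$. Outside the stated event, it follows that $A\Gamma A^\top\preceq I$. Adding $\mathcal N(0,I-A\Gamma A^\top)$ noise to $AY$ then gives exactly $\mathcal N(Aw,I)$, conditionally on $(w,B,\pi,X_0)$. ∎

### A.2 The Replacement Criterion

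**Proof of Theorem 1(i).** Write $T=T(\gamma,\beta)$, $c=\gamma d$, and $s=1/(\gamma+\lambda_\beta)$. The proof has six parts. Part I simplifies the target, Parts II–IV construct the converter, and Parts V–VI establish contiguity.

*Part I: a target with finitely many bands.* Choose $J\ge2$ from Lemma 6(b), with $\eta/4$ in place of $\eta$. For $1\le j\le J$, set

$$t_j=\frac{1-\eta/4}{J}\,s\Big(\frac{(j-2)_+}J\Big),\qquad b=\frac\rho J,\qquad\kappa_j=\frac{bt_j}{b-t_j},$$

and $d_j=\lfloor jd/J\rfloor-\lfloor(j-1)d/J\rfloor$. Then $0<t_1\le\dots\le t_J<b$. Since $1-\eta\le(1-\eta/2)(1-\eta/4)^2$,

$$(1-\eta)\,\ell(j/J)\le(1-\eta/2)\sum_{i\le j}t_i.\tag{2}$$

The *band prompt* is a pair $(U,Y)$. Here $U=(U_1,\dots,U_J)$ is a uniformly random orthogonal decomposition of $\mathbb R^d$, independent of $w$, with $\dim U_j=d_j$, and

$$Y=w+\sum_j\sqrt{J\kappa_j/d}\;\Pi_{U_j}z,\qquad z\sim\mathcal N(0,I_d)\text{ independent}.$$

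Its precision on $U_j$ is $d/(J\kappa_j)=d/(Jt_j)-c_0$. By (MP1), with high probability every index $i>\lfloor(j-1)d/J\rfloor$ has $\Lambda_i+c\le d/(Jt_j)$, where the $\Lambda_i$ are the ordered eigenvalues of $W_{\lfloor\beta d\rfloor}$. For $j\le2$ this uses the largest eigenvalue. For $j\ge3$ it uses a continuity point of $\lambda_\beta$ between $(j-2)/J$ and $(j-1)/J$.

Choosing a uniform orthonormal basis within each band and applying Lemma 9 therefore converts the band prompt into $T$ with error $o(1)$. It remains to construct $(\widetilde U,\widetilde Y)$ on an event $E$ of the required probability so that, for all $[0,1]$-valued functions $f_d$,

$$\mathbb Ef_d(w,U,Y)\to0\quad\Longrightarrow\quad\mathbb E\big[\mathbf 1_Ef_d(w,\widetilde U,\widetilde Y)\big]\to0.\tag{3}$$

Indeed, (1) follows by taking $f_d$ to be the conditional probability that the final conversion lands in $A_d$. Below, $O_P$ and $o_P$ statements refer to the event that the converter has not abstained.

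*Part II: averaging the errors.* Draw $\nu$ and put $\mu=\mu_{\nu-q}$. Order the eigenvectors of $\Sigma_{\nu-q}$ by increasing eigenvalue, and group them into subspaces $V_1,\dots,V_J$ of dimensions $d_1,\dots,d_J$. Let $e_i=\|\Pi_{V_i}(w-\mu)\|^2$. The next $q$ demonstrations give estimates $\hat e_i=e_i+o_P(1)$, by Lemma 7. The converter abstains unless

$$\sum_{i\le j}\hat e_i\le\sum_{i\le j}t_i'\quad\text{for all }j,\qquad\text{where }t'=(1-\eta/3)t.\tag{4}$$

By Lemma 8(b) and (2), the probability that $L\le(1-\eta)\ell$ and (4) fails is $o(1)$.

Under (4), some doubly stochastic matrix $M$ satisfies $M\hat e\le t'$ in every coordinate. To see this, take any $v\in[0,\infty)^J$, with decreasing rearrangement $v^\downarrow$. The rearrangement inequality and summation by parts give

$$v^\top t'\ge(v^\downarrow)^\top t'\ge(v^\downarrow)^\top\hat e\ge\min_Mv^\top M\hat e.$$

The minimax theorem then supplies a single $M$ that works for all $v$.

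Draw a uniform orthonormal basis of each $V_i$, and assign $\lfloor M_{ji}(d/J-1)\rfloor$ of its vectors to group $j$. Distribute the $O(1)$ remaining vectors so that group $j$ spans a space $V'_j$ of dimension $d_j$. The share of $e_i$ carried by any prescribed $k$ of the basis vectors has conditional mean $k/d_i$ and variance $O(1/d)$. Hence

$$\|\Pi_{V'_j}(w-\mu)\|^2\le t_j'+o_P(1).$$

*Part III: balancing the task across bands.* Choose a line in each $V_j'$ that contains $\Pi_{V'_j}\mu$. Let $H_j$ be its orthogonal complement in $V'_j$, and let $F$ be the span of the $J$ lines. Then $\mathbb R^d=F\oplus H_1\oplus\dots\oplus H_J$ and $\mu\in F$. Consequently,

$$r_j:=\|\Pi_{H_j}w\|^2=\|\Pi_{H_j}(w-\mu)\|^2\le t'_j+o_P(1).$$

For large $d$, the last $\lfloor\delta d/2\rfloor$ demonstrations are still unused. By Lemma 7, they give estimates $\hat r_j\ge0$ of $r_j$ and $\hat w_F\in F$ of $w_F=\Pi_Fw$, all with error $O_P(d^{-1/2})$. Almost surely $\hat w_F\ne0$. The converter abstains if some $\hat r_j>(1-\eta/4)t_j$, which has probability $o(1)$. It abstains nowhere else, so $\mathbb P(E)$ is as claimed.

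Define $a\in\mathbb R^J$ by $a_j=\sqrt{b-\hat r_j}\ge\sqrt{b-t_J}$. Since $\|w\|^2=\rho+O_P(d^{-1/2})$,

$$\|a\|^2=\rho-\sum_j\hat r_j=\|\hat w_F\|^2+O_P(d^{-1/2}).$$

Draw a uniform orthonormal basis $g_1,\dots,g_J$ of $F$, conditioned on the coordinate vector of $\hat w_F/\|\hat w_F\|$ lying within $d^{-1/2}$ of $a/\|a\|$. The conditioning event is a spherical cap, with probability at least $C^{-1}d^{-(J-1)/2}$.

Set $\widetilde U_j=H_j\oplus\operatorname{span}(g_j)$, with projection $\Pi_j$. Then

$$w^\top g_j=a_j+O_P(d^{-1/2}),\qquad\|\Pi_jw\|^2=r_j+(w^\top g_j)^2=b+O_P(d^{-1/2}).\tag{5}$$

*Part IV: the synthetic observation.* With fresh $z\sim\mathcal N(0,I_d)$, put

$$\widetilde Y=\sum_j\Big(\frac b{a_j}g_j+\sigma_j\Pi_jz\Big),\qquad\sigma_j^2=\frac1{d_j}\Big(\kappa_j-\frac{b\hat r_j}{b-\hat r_j}\Big).$$

The function $r\mapsto br/(b-r)$ is strictly increasing and $0\le\hat r_j\le(1-\eta/4)t_j$. Therefore $C^{-1}\le d\sigma_j^2\le C$.

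Let $\zeta_j=(b/a_j)g_j-\Pi_jw$. By (5),

$$\zeta_j^\top\Pi_jw=O_P(d^{-1/2}),\qquad\|\zeta_j\|^2=\frac{b^2}{a_j^2}-b+O_P(d^{-1/2})=\frac{b\hat r_j}{b-\hat r_j}+O_P(d^{-1/2}).$$

Since $\Pi_j(\widetilde Y-w)=\zeta_j+\sigma_j\Pi_jz$, it follows that

$$(\widetilde Y-w)^\top\Pi_jw=O_P(d^{-1/2}),\qquad\|\Pi_j(\widetilde Y-w)\|^2=\kappa_j+O_P(d^{-1/2}).\tag{6}$$

*Part V: the rotation invariants.* For a triple $(w,U,Y)$, define

$$\theta_j=\frac{\|\Pi_{U_j}w\|^2}{\|w\|^2},\qquad\phi_j=\frac{(Y-w)^\top\Pi_{U_j}w}{\|\Pi_{U_j}w\|},\qquad\psi_j=\|\Pi_{U_j}(Y-w)\|^2-\phi_j^2,$$

and collect them in

$$Z=\sqrt d\,\big((\theta_j-1/J)_{j<J},\ (\phi_j)_{j\le J},\ (\psi_j-\kappa_j)_{j\le J}\big)\in\mathbb R^{3J-1}.$$

The pair $(\|w\|,Z)$ determines the Gram matrix of $\Pi_{U_j}w$ and $\Pi_{U_j}Y$ in each band. It therefore determines the triple up to an orthogonal transformation.

For the band prompt, the following are independent of one another and of $\|w\|$:

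$$\theta\sim\operatorname{Dirichlet}(d_1/2,\dots,d_J/2),\qquad\phi_j\sim\mathcal N(0,J\kappa_j/d),\qquad\psi_j\sim(J\kappa_j/d)\,\chi^2_{d_j-1}.$$

By Stirling's formula, the density of $Z$ converges locally uniformly to a nondegenerate Gaussian density. So for each $K$, it is bounded below on $\{\|Z\|\le K\}$ by a positive constant, for all large $d$.

Let $\widetilde Z$ be the same vector for $(w,\widetilde U,\widetilde Y)$. By (5) and (6), $\widetilde Z=O_P(1)$. Let $E'$ be the part of $E$ on which $\|w\|^2\le2\rho$ and $(w^\top g_j)^2\ge(b-t_J)/2$ for all $j$. Then $\mathbb P(E\setminus E')\to0$. We bound the density of $\widetilde Z$ on $E'$, conditionally on $w$ and on everything that precedes the draw of $g_1,\dots,g_J$.

First, the vector $v=(w^\top g_j/\|w_F\|)_j$ has density at most $Cd^{(J-1)/2}$ with respect to the uniform law on the sphere. Under the uniform law, $(v_j^2)_j$ is $\operatorname{Dirichlet}(1/2,\dots,1/2)$. That density is bounded where all coordinates are bounded below, as they are on $E'$. Moreover,

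$$\theta_j=\frac{r_j+\|w_F\|^2v_j^2}{\|w\|^2}$$

is affine in $v_j^2$, with slope bounded below on $E'$. So on $E'$, the vector $(\theta_j)_{j<J}$ has density at most $Cd^{(J-1)/2}$.

Next, condition also on $g_1,\dots,g_J$. The variables $\phi_j$ and $\psi_j$ are then all independent. Each $\phi_j$ is normal with variance $\sigma_j^2$. Each $\psi_j/\sigma_j^2$ is a noncentral $\chi^2_{d_j-1}$ variable, that is, a central $\chi^2_{d_j-2}$ variable plus an independent one, so its density is $O(d^{-1/2})$. Thus every $\phi_j$ and $\psi_j$ has density at most $C\sqrt d$.

After rescaling, the conditional density of $\widetilde Z$ on $E'$ is at most a constant. The norm $\|w\|$ has the same law for both triples. Hence, for every $[0,1]$-valued function $\bar f$ and all large $d$,

$$\mathbb E\big[\mathbf 1_E\bar f(\|w\|,\widetilde Z)\big]\le C_K\,\mathbb E\bar f(\|w\|,Z)+\mathbb P(E\setminus E')+\mathbb P(E,\ \|\widetilde Z\|>K).\tag{7}$$

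*Part VI: using isotropy.* The final converter draws a uniform orthogonal matrix $O$ and rotates the description and all inputs by $O$. It runs Parts II–IV on the rotated prompt and rotates the result back.

By isotropy, the rotated task and prompt have the original joint law and are independent of $O$. The final triple is therefore the triple analyzed above, transformed by an independent uniform orthogonal matrix. So the right side of (3) is unchanged when $f_d$ is replaced by its average $\bar f_d$ over the orthogonal group. The left side is also unchanged, because the band prompt is rotation invariant jointly with $w$.

The average $\bar f_d$ is a function of $(\|w\|,Z)$. Apply (7), let $d\to\infty$, and then let $K\to\infty$. This proves (3). ∎

**Proof of Theorem 1(ii).** Choose $J$ from Lemma 6(b), with $\eta/3$ in place of $\eta$. The goal is to output a vector $a$ and projections $\Pi_j$ of ranks $\lceil jd/J\rceil$ such that

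$$\|\Pi_j(w-a)\|^2\le(1+\eta/4)\,\ell(j/J)\qquad(1\le j\le J).$$

The prompt $T$ meets it with its posterior mean and its directions of lowest posterior variance. Each left side then has conditional mean tending to $\ell(j/J)$ and conditional variance $O(1/d)$.

Now take any learner reading $(Q,D_n)$. Success at $j=J$ forces $\|a\|\le\|w\|+\sqrt{2\rho}$. Replacing $a$ by $0$ when $\|a\|>4\sqrt\rho$ thus loses only $o(1)$ in success probability, so Lemma 8(a) applies. Outside an event of probability $o(1)$, success implies that $L(j/J)\le(1+\eta/2)\ell(j/J)$ for all $j$. By convexity of $L$ and Lemma 6(b), this gives

$$L\le(1+\eta/2)(1+\eta/3)\,\ell\le(1+\eta)\ell.\qquad∎$$

### A.3 The Loss-Free Sample Size

**Proof of Corollary 2.** (i) By Lemma 6(a), for small enough $\eta$,

$$\ell_{\gamma_0,\beta+\delta}\le(1-\eta)\ell_{\gamma_0,\beta},\qquad(1+\eta)\ell_{\gamma_0,\beta}\le\ell_{\gamma_0,\beta-\delta}.$$

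Apply Theorem 1 to $T(\gamma_0,\beta)$.

(ii) The upper bound follows from the constraint at $u=1$. For the lower bound, write $R=L(1)$ and $\beta^*=N_{\rm sq}/d$. Convexity gives $L(u)\le uR$, whereas $\ell_{\gamma_0,\beta}(u)\ge u/(\gamma_0+(1+\sqrt\beta)^2)$. Hence

$$N_{\rm all}\ge d\,\big(\sqrt{1/R-\gamma_0}-1\big)_+^2.\tag{8}$$

By (MP2),

$$1/R-\gamma_0=\frac{\beta^*}{1+R}=\beta^*-1+\gamma_0R\ge\beta^*-1.$$

For $\beta^*\ge2$, this yields $N_{\rm all}/d\ge\beta^*-2\sqrt{\beta^*-1}$. For $\beta^*<2$, the claimed lower bound is nonpositive. ∎

**The sign description.** Let $\gamma_0=1$ and $n=0$, and let the description reveal the signs of the coordinates of $w$. The residual $\xi=w-\mu_0$ is a function of $w$, and both $\|\xi\|^2$ and $w^\top\xi$ tend to $1-2/\pi$. Lemma 8(a) gives $L(1)\le1-2/\pi+o_P(1)$. By (8), $N_{\rm all}>d/10$ with high probability.

Consider the goal of outputting a unit vector $a$ with $a^\top\xi\ge1/20$. With $N=\lfloor d/20\rfloor$ demonstrations, the vector $v=N^{-1}\sum_ix_iy_i$ satisfies $v^\top\xi\to1-2/\pi$ and $\|v\|^2\to41$. So $a=v/\|v\|$ succeeds with high probability.

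Given the signs, $\sqrt d\,\xi$ has independent centered sub-Gaussian coordinates. Any fixed unit vector therefore succeeds with probability at most $e^{-d/C}$. Also, $k$ demonstrations carry at most $(k/2)\log2$ nats of conditional information about $w$. By Fano's inequality, the signs and $\delta d$ demonstrations give success probability at most $C\delta+o(1)$, with $C$ independent of $\delta$.

### A.4 Gaussian Descriptions

**Lemma 10 (Comparing Gaussian prompts).** *Let $S=T(\gamma,\alpha)$ and $T$ be Gaussian prompts with limiting profiles $\ell_S$ and $\ell_T$.*

*(a) If $\alpha>0$ and $\ell_S\le(1-\eta)\ell_T$ for some $\eta>0$, then $S$ replaces $T$.*

*(b) If $\ell_S(u)>\ell_T(u)$ for some $u$, then $T$ meets a goal on which the success probability from $S$ tends to zero.*

*Proof.* Adding or removing $k$ demonstrations changes the posterior covariance of $S$ by a semidefinite matrix of rank at most $k$ and norm at most $1/(\gamma d)$. It thus changes the profile by at most $k/(\gamma d)$. In particular $L(u)\to\ell_S(u)$, so (b) follows from Theorem 1(ii).

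For (a), choose $J$ from Lemma 6(b) for $\ell_T$ and $\eta/4$. Let $L$ now be the profile at $n=\lfloor\alpha d\rfloor-\lfloor\delta d\rfloor$. Then $L(j/J)\le\ell_S(j/J)+\delta/\gamma+o_P(1)$. For small $\delta$, with high probability this is at most $(1-\eta/2)\ell_T(j/J)$ for every $j\ge1$. Convexity then gives $L\le(1-\eta/4)\ell_T$, and Theorem 1(i) applies. ∎

**Lemma 11 (Two spectral inequalities).**

*(a) If $1\le\alpha\le\beta$, then $\lambda_\beta-\lambda_\alpha\le(1+\sqrt\beta)^2-(1+\sqrt\alpha)^2$ on $[0,1]$.*

*(b) In the notation of Section 4, $\ell_{\gamma_0,\beta_+}\le\ell_{\gamma,\alpha}$, with equality at $u=1$.*

*Proof.* (a) Place discs of radii $\sqrt\beta$ and $1$ with their centers at distance $r\in(\sqrt\beta-1,\sqrt\beta+1)$. Let $\mathcal A$ be the area of their intersection. The derivative $-\partial_r\mathcal A$ is the length of the common chord, which by Heron's formula is $\sqrt{(x_+-r^2)(r^2-x_-)}/r$. Comparison with the density in (MP1) shows that $\lambda_\beta(u)=r^2$ exactly when $\mathcal A=\pi u$.

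Consider the triangle formed by the two centers and a crossing point of the circles. Let $\varphi$ be its angle at the center of the disc of radius $\sqrt\beta$, and $\vartheta$ its angle at the other center. Then

$$\partial_r\mathcal A=-2\sqrt\beta\sin\varphi,\qquad\partial_\beta\mathcal A=\varphi,\qquad r=\sqrt\beta\cos\varphi+\cos\vartheta.$$

For $\beta\ge1$ we have $\varphi\le\vartheta$, so $r\le(\sqrt\beta+1)\cos\varphi$. For $0<u<1$, implicit differentiation gives

$$\partial_\beta\lambda_\beta(u)=\frac{r\varphi}{\sqrt\beta\sin\varphi}\le\Big(1+\frac1{\sqrt\beta}\Big)\varphi\cot\varphi\le1+\frac1{\sqrt\beta}.$$

Integrate from $\alpha$ to $\beta$. The endpoints $u=0,1$ follow by continuity.

(b) We have $\gamma_0+\beta_+/(1+R)=\gamma+\alpha/(1+R)=1/R$. By (MP2), this proves equality at $u=1$.

Let $n=\lfloor\alpha d\rfloor$ and $N=\lfloor\beta_+d\rfloor$. Using one sequence of inputs, set $G=(c_0I+W_N)^{-1}$ and $H=(cI+W_n)^{-1}$. Let $\Pi$ project on eigenvectors for the $\lfloor ud\rfloor$ smallest eigenvalues of $H$. Let $G_i$ be $G$ with input $i$ omitted. The resolvent identity and the Sherman–Morrison formula give

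$$\operatorname{tr}\Pi(H-G)=\sum_{i=n+1}^N\frac{x_i^\top H\Pi G_ix_i}{1+x_i^\top G_ix_i}-\Delta d\operatorname{tr}(H\Pi G).$$

Each $x_i$ in the sum is independent of $(H,\Pi,G_i)$. The matrices $G,G_i,H$ have norm $O(1/d)$, and $G_i-G$ has rank one. Hence, in $L^2$ and uniformly in $i$,

$$x_i^\top G_ix_i\to R,\qquad d\,x_i^\top H\Pi G_ix_i-d\operatorname{tr}(H\Pi G)\to0.$$

The quantity $d\operatorname{tr}(H\Pi G)$ is bounded, and $(N-n)/d\to\Delta(1+R)$. Therefore $\mathbb E\operatorname{tr}\Pi(H-G)\to0$.

Now $\mathbb E\operatorname{tr}\Pi H\to\ell_{\gamma,\alpha}(u)$, while Ky Fan's principle gives $\liminf\mathbb E\operatorname{tr}\Pi G\ge\ell_{\gamma_0,\beta_+}(u)$. ∎

**Proof of Theorem 3.** (i) The negative statement is Lemma 10(b). For $\alpha>0$, the positive statement follows from Lemmas 6(a) and 10(a).

For $\alpha=0$, the profile is $u/\gamma$. For $\beta>0$, it lies below $\ell_{\gamma_0,\beta}$ exactly when $(1+\sqrt\beta)^2\le\Delta$, which gives the formula. The description supplies an observation of $w$ with precision $\Delta d$ in every direction. So for $\beta<\beta_-$, Lemma 9 with an independent uniform $B$ produces the demonstrations with error $o(1)$.

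For $\alpha>0$, letting $u\to0$ shows that $\ell_{\gamma,\alpha}\le\ell_{\gamma_0,\beta}$ requires

$$(1+\sqrt\beta)^2-(1+\sqrt\alpha)^2\le\Delta.\tag{9}$$

When $\beta\ge\alpha\ge1$, condition (9) is also sufficient, because Lemma 11(a) then gives $\gamma_0+\lambda_\beta\le\gamma+\lambda_\alpha$. Solving (9) with equality gives the formula.

(ii) For $\beta>\beta_+$, combine Lemmas 11(b), 6(a), and 10(a). For $\beta<\beta_+$, apply Lemma 10(b) at $u=1$.

(iii) The error with the description tends to $R$. The limiting baseline error $\ell_{\gamma_0,\beta}(1)$ is strictly decreasing in $\beta$ and equals $R$ at $\beta_+$. Hence $\mathrm{ESS}_n/d\to\beta_+-\alpha$. The inequality $\beta_-<\alpha+\Delta$ follows from (9) when $\alpha>0$ and from the formula when $\alpha=0$. The other inequality holds because $R>0$. ∎

**Proof of Corollary 4.** We first show that the optimal loss from any Gaussian prompt $T$ concentrates. Let $g(T)$ be the infimum of the posterior expected loss over actions, so that $\mathbb Eg(T)$ is the Bayes risk. With input matrix $X$, outputs $y$, and independent standard Gaussian vectors $z_1,z_2$, a posterior draw is

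$$\Phi=\Sigma\big(cm+\sqrt c\,z_1+X^\top(y+z_2)\big),\qquad\Sigma=(cI+X^\top X)^{-1}.$$

Regard $\Phi$ as a function of the standard Gaussian variables that generate $m$, $w-m$, the noise, and $X$. Its derivatives in the first three groups have operator norm $O(d^{-1/2})$. Its derivative in $X$, in a direction $X'$, is

$$\Sigma\big[X'^\top(y+z_2-X\Phi)+X^\top X'(w-\Phi)\big].$$

The norm of this vector is at most $\|X'\|_F\big(\|y+z_2-X\Phi\|/c+\|w-\Phi\|/\sqrt c\big)$. Since $(\Phi,X,y)$ has the law of $(w,X,y)$, the squared norm of the full derivative has expectation $O(1/d)$.

The loss is $1$-Lipschitz, so $g$ changes by at most the mean change in $\Phi$. The Gaussian Poincaré inequality gives $\operatorname{Var}g(T)=O(1/d)$. Given $T$, the loss of any action has variance at most $1/c$. Thus, for every $\omega>0$, the prompt $T$ meets the goal of incurring loss at most $\mathbb Eg(T)+\omega$.

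Any prompt that replaces $T$ meets this goal too. Losses are bounded, so its Bayes risk is at most $\mathbb Eg(T)+\omega+o(1)$. Theorem 3 now gives both inequalities.

For sharpness, use the loss $\min\{1,\|\Pi(w-a)\|/(1+\sqrt\rho)\}$. The actions $(\Pi,a)$ range over a countable dense set with $\operatorname{rank}\Pi=\lceil ud\rceil$. By Anderson's inequality, Ky Fan's principle, and concentration, a Gaussian prompt with profile $\ell$ has limiting risk $\sqrt{\ell(u)}/(1+\sqrt\rho)$. For $\beta>\beta_-$, choose $u$ with $\ell_{\gamma,\alpha}(u)>\ell_{\gamma_0,\beta}(u)$. For $\beta<\beta_+$, choose $u=1$. ∎

**Proof of Proposition 5.** Write $N=\lfloor\beta d\rfloor$.

(i) For $\beta>\beta_-$, the goal supplied by Theorem 3 separates genuine from synthetic demonstrations with high probability. The positive statement for $\alpha=0$ was proved along with that theorem.

Let $\alpha\ge1$ and $\beta<\beta_-$. Least squares applied to the demonstrations and the rescaled description gives an observation with conditional law $\mathcal N\big(w,(W_n+\Delta dI)^{-1}\big)$. Apply Lemma 9 with $c'=c_0$, taking for $B$ the ordered eigenvectors of $W_n$ with independent random signs.

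For ratios at least one, the quantile functions are continuous on $[0,1]$ and both extreme eigenvalues converge. The ordered eigenvalues, divided by $d$, therefore converge uniformly. Inequality (9) is strict, so Lemma 11(a) shows that the error in Lemma 9 tends to zero.

(ii) Below the threshold, produce the $N-n$ new demonstrations from the description alone, as for $\alpha=0$. Given $w$, they are independent of $D_n$, so the combined error tends to zero.

Above the threshold, $(1+\sqrt{\beta-\alpha})^2>\Delta$. From the output, compute $G=(c_0I+W_N)^{-1}$, $H=(cI+W_n)^{-1}$, and the baseline posterior mean $\mu$.

For genuine data, (MP1) shows that with high probability $G^{-1}-H^{-1}=W_N-W_n-\Delta dI$ exceeds a positive multiple of $d$ on a subspace of dimension proportional to $d$. Also $\|H^{-1}\|=O(d)$. By the min-max principle, there is $\omega>0$ such that, with high probability, $G^{-1/2}HG^{-1/2}$ has $k=\lfloor\omega d\rfloor$ eigenvalues of at least $1+2\omega$.

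Let a test accept when this spectral condition holds and

$$\|\Pi G^{-1/2}(w-\mu)\|^2\le(1+\omega)k,$$

where $\Pi$ projects on the corresponding eigenvectors. For genuine data the statistic is $\chi^2_k$, so the test accepts with high probability.

For a converter, the first $n$ inputs are the given ones. Conditionally on its input and output, $w$ is therefore Gaussian with covariance $H$. When the spectral condition holds, the statistic is a sum of $k$ squares of independent normal variables, each of variance at least $1+2\omega$. Whatever their means, it stochastically dominates $(1+2\omega)\chi_k^2$. The test thus accepts with probability $o(1)$, uniformly over converters. ∎
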